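\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,mdframed}
\newmdtheoremenv{problem}{Problem}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\newcommand{\ii}{\mathrm i}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\title{Edge fluctuations identify latent networks\\ under unknown colored Gaussian inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inference of a random network model from nodal signals, each obtained by filtering a random input on a new, unobserved draw of the network. The filter is unknown, and the input is Gaussian with unknown covariance. A static network cannot be identified in this setting. We show that variation of the edges over time removes the obstruction.
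For positive low-pass Laplacian filters and nonsingular inputs, the law of the signal determines every edge probability, provided that none equals one.
For $n$ nodes, edge probabilities $O(d/n)$ and growing $d$, a polynomial-time method based on fourth cumulants needs only $m\gg nd^2$ signals. It recovers the matrix of edge variances, up to scale, in cut norm. It also recovers almost all labels of a stochastic blockmodel whose blocks have linear size and separated edge variances.
The method requires a smooth nondegenerate filter, an input covariance with bounded norm and variances bounded below, and, for Laplacian filters, nearly equal expected degrees.
For $\log n\le d\le\sqrt n$, we prove that the sample size $nd^2$ is optimal in the worst case among all estimators.
\end{abstract}

\noindent\textbf{Keywords:} graph signal processing, topology inference, stochastic blockmodel, confounding, cumulants, sample complexity

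\section{Introduction}

Many networks are known only through signals measured at their nodes. If the edges change between measurements, the natural object to infer is the latent model that generates them. Schaub, Segarra and Wai~\cite{SSW} formalized this idea by taking each signal to be white noise filtered on a fresh draw of a stochastic blockmodel (SBM). Under a condition on the filter, they showed that spectral clustering of the sample covariance recovers two planted communities. Finite-sample guarantees for several communities followed in~\cite{RSWS}. Related work treats a fixed graph~\cite{SST,WSOSJ} and graphs that share a graphon~\cite{NS}.

These methods read correlation between nodes as evidence of connection. But nodes may also be correlated because they receive correlated inputs. Senators respond to a common party line, and brain regions to a common stimulus. Separating the two explanations is a classical difficulty in the study of social interactions~\cite{Manski}.

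Previous work meets this difficulty by restricting the input. The theorems of~\cite{SSW,RSWS} assume that it is white, although~\cite{RSWS} reports experiments with colored inputs. The method of~\cite{SSMM} uses knowledge of the input statistics, and the guarantee of~\cite{SRSM} needs nearly homogeneous noise correlations or external interventions. The bounds of~\cite{WSOSJ,MACLP} depend on how far the input displaces the leading eigenvectors. For a static network, some restriction is unavoidable. If $H$ is any invertible filter and $w$ is Gaussian with a free covariance, then $Hw$ can have any centered Gaussian law. This leads to the following question.

\medskip
\noindent\emph{If the network varies over time, can its latent structure be inferred when both the filter and the correlations of the input are unknown?}
\medskip

\noindent\textbf{Contributions and outline.}
For Gaussian inputs the answer is yes. Random edges turn the signal into a Gaussian mixture, and its departure from Gaussianity is caused by the network alone. We prove three results.
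\begin{itemize}
\item \emph{Identifiability} (Proposition~\ref{P:id}). Take a positive low-pass Laplacian filter and a nonsingular input covariance, both unknown. At every network size, the law of the signal determines all edge probabilities, provided that they are less than one.
\item \emph{Efficient recovery} (Theorem~\ref{T:up}). Let the degree scale $d$ grow. Under assumptions (a)--(c) below, $m\gg nd^2$ signals suffice to recover the edge variances up to scale in cut norm, with no block structure assumed. They also suffice to label almost all nodes of an SBM with large blocks and separated edge variances. The assumptions ask for edge probabilities $O(d/n)$, a smooth nondegenerate filter, and an input covariance with bounded norm and variances bounded below. Laplacian filters also need nearly equal expected degrees.
\item \emph{Optimality} (Theorem~\ref{T:low}). For $\log n\le d\le\sqrt n$ there are two-block instances, with a known first-order filter, on which no estimator labels almost all nodes from $O(nd^2)$ signals. With white input, $m\gg n$ signals suffice for the same filter.
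\end{itemize}
To our knowledge, these are the first guarantees for the model of~\cite{SSW} in which the input may correlate with the communities in an arbitrary, unknown pattern.

Identification through random variation of second moments is an old idea in econometrics~\cite{HH,Rigobon}. Fourth cumulants are a standard way to remove unknown Gaussian noise in independent component analysis~\cite{AGMS}. Our rounding step follows~\cite{GV,LR}. The new ingredients are a linear matrix equation for the edge variances that involves only observable coefficients, and the matching lower bound.

Section~\ref{S:form} states the problem. Section~\ref{S:alg} presents the algorithm and its analysis, Section~\ref{S:lim} treats identifiability and the lower bound, and Section~\ref{S:disc} lists what remains open.

\section{Problem Formulation}\label{S:form}

\noindent\textbf{Latent network model.}
Let $P=[p_{ij}]$ be a symmetric $n\times n$ matrix with zero diagonal and entries in $[0,1]$. The adjacency matrix $A$ has independent entries $A_e\sim\mathrm{Ber}(p_e)$, where $e$ runs over unordered pairs of nodes. We write $v_e=p_e(1-p_e)$ and collect these edge variances in the matrix $V$. An SBM with $k$ blocks is the case $p_{ij}=\Omega_{g_ig_j}$ for $i\ne j$, with labels $g_i\in\{1,\dots,k\}$.

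\medskip
\noindent\textbf{Graph filters.}
Fix a degree scale $d\le n$ and $s\in\{0,1\}$. With $D=\diag(A\mathbf 1)$ and the standard basis $\mathbf e_i$, define
\[
S=\frac{sD-A}{d}=\frac1d\sum_eA_eE_e,\qquad
E_{\{i,j\}}=s(\mathbf e_i\mathbf e_i^\top+\mathbf e_j\mathbf e_j^\top)-\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top .
\]
A filter is a matrix $H=h(S)$. The choice $s=0$ gives adjacency filters. The choice $s=1$ gives filters of the Laplacian $L=D-A$, and then $E_e=b_eb_e^\top$ with $b_{\{i,j\}}=\mathbf e_i-\mathbf e_j$.

\medskip
\noindent\textbf{Observation model.}
We observe $m$ independent copies $y^{(1)},\dots,y^{(m)}$ of
\[
y=h(S)w,\qquad w\sim\mathcal N(0,\Sigma)\ \text{ independent of }A .
\]
Each copy uses a new graph. Given $A$, the signal is Gaussian with covariance $C_A=H\Sigma H$. Its overall covariance is $C=\EE C_A$.

\begin{problem}
From $y^{(1)},\dots,y^{(m)}$, and without knowing $h$ or $\Sigma$, infer the latent model. For an SBM, infer its blocks.
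\end{problem}

\noindent\textbf{Assumptions.}
Section~\ref{S:alg} assumes the following, for a constant $K\ge2$.
\begin{enumerate}
\item[(a)] $p_{ij}\le Kd/n$ for all $i,j$. If $s=1$, then also $|\sum_jp_{ij}-d|\le K\sqrt d$ for all $i$.
\item[(b)] The real function $h$ has the form $h(x)=\int \exp(\ii tx)\,\mu(\mathrm dt)$ with $\int(1+t^2)|\mu|(\mathrm dt)\le K$. Moreover, $|h(s)|\ge1/K$ and $|h'(s)|\ge 1/K$.
\item[(c)] $\|\Sigma\|\le K$ and $\Sigma_{ii}\ge1/K$ for all $i$.
\end{enumerate}
In (c), $\Sigma$ may be singular and may depend on the communities. The integral condition in (b) holds for some $K$ whenever $h$ and $h'''$ are square integrable. It therefore covers the heat kernel and the resolvent of the Laplacian, after a smooth cutoff on the negative axis.

Fixed polynomials with $h(s)h'(s)\ne0$ are covered when $d\ge\log n$. Indeed, a Chernoff bound gives $\|S\|=O(1)$ in all of $m\le n^4$ samples, except with probability $n^{-10}$. On that event $h$ may be replaced by a smooth compactly supported function. This includes the filter $(1-x/2)^5$ simulated in~\cite{SSW}.

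\medskip
\noindent\textbf{Notation.}
We use $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The cut norm is
\[
\cut Z=\max_{x,x'\in[-1,1]^n}x^\top Zx',\qquad\text{and it satisfies}\qquad \sum_i|Z_{ii}|\le\cut Z\le n\|Z\|_F .
\]
For the left inequality, average over random signs $x_i$ with $x_i'=x_i\operatorname{sign}Z_{ii}$. The max-norm $\|X\|_{\max}$ is the least value of $\max_{i,j}|f_i||f_j'|$ over all representations $X_{ij}=\langle f_i,f_j'\rangle$. Grothendieck's inequality states that $|\langle X,Z\rangle|\le2\|X\|_{\max}\cut Z$.

For a function $f$ of the graph, $\partial_ef$ is its value with $A_e=1$ minus its value with $A_e=0$. Put $\xi_e=A_e-p_e$ and $\zeta_e=1-2A_e$, and let $A^e$ be the graph with $e$ toggled. Then
\[
\partial_ef=\zeta_e\big(f(A^e)-f(A)\big),\qquad \EE[\xi_ef]=v_e\EE\,\partial_ef,\qquad \operatorname{Var}f\le\sum_ev_e\EE(\partial_ef)^2,
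\]
the last being the Efron--Stein inequality. In Section~\ref{S:alg}, the constants in $\lesssim$ and $O(\cdot)$ depend only on $K$, and $d$ exceeds a constant $d_0(K)$.

\section{Algorithm and Theoretical Analysis}\label{S:alg}

Our statistic is the matrix of fourth cumulants
\[
M_{ij}=\EE[y_i^2y_j^2]-C_{ii}C_{jj}-2C_{ij}^2 ,
\]
which vanishes for a static network. Our target is $U=(\gamma/d)^2V$, where $\gamma=h'(s)/h(s)$ is an unknown scalar. The two are linked by the linear map
\[
\Phi(X)=2(BX+XB)+4(1+s)\,\Gamma X\Gamma,\qquad B=C\circ C,\quad \Gamma=\diag(C_{11},\dots,C_{nn}).
\]
This map depends only on the observable covariance. Algorithm~\ref{A:main} estimates it and inverts it approximately.

\begin{algorithm}[ht]
\caption{Latent network inference from fourth cumulants.}\label{A:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: the signals, the shift type $s$, and the constants $d$ and $K$; for an SBM, the number of blocks $k$.
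\STATE Form $\widehat C,\widehat M,\widehat B,\widehat\Phi$ by replacing expectations with sample averages. Let $\omega=\max_i\sum_j\widehat B_{ij}$.
\STATE Set $\widehat\nu_i=\widehat M_{ii}/(12\widehat C_{ii}^2)$ and $\widehat N=\widehat M-s\,\widehat\Phi(\diag\widehat\nu)$.
\STATE \textbf{General model}: from $X_0=0$, iterate $X_{r+1}=X_r+(\widehat N-\widehat\Phi(X_r))/(12\omega)$. Output $X_r$.
\STATE \textbf{SBM}: let $\widehat X$ minimize $\frac12\langle X,\widehat\Phi(X)\rangle-\langle X,\widehat N\rangle$ subject to $\|X\|_{\max}\le K^6/(nd)$. Output a constant-factor approximate $k$-means clustering of the rows of $\widehat X$.
\end{algorithmic}
\end{algorithm}

Step 5 consists of a semidefinite program and a clustering problem, both solvable to the required accuracy in polynomial time~\cite{Kanungo}.

The analysis has three parts. We bound the sampling error (Proposition~\ref{P:conc}), derive the equation that links $M$ to $U$ (Proposition~\ref{P:struct}), and show that it can be solved stably (Theorem~\ref{T:up}). The first two parts use the following description of the effect of one edge.

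\begin{Lem}\label{L:edge}
We have $\|C_A\|\lesssim1$, $\min_iC_{ii}\gtrsim1$ and $\|\partial_eC_A\|_*\lesssim1/d$. With $Y_e=(\gamma/d)(E_eC+CE_e)$,
\[
\sum_ev_e\,\EE\|\partial_eC_A-Y_e\|_*^2\lesssim n/d^2 .
\]
\end{Lem}

\pf
By (b), $|h|\le K$ and $|h'|\le K$, so $\|C_A\|\le K^3$. Write $h_0=h(s)$, and set
\[
x_i=|(S-sI)\mathbf e_i|,\qquad u_i=|(H-h_0I)\Sigma\mathbf e_i|,\qquad z_i=|(C-h_0^2\Sigma)\mathbf e_i| .
\]
By (a), $\EE x_i^2=d^{-2}\big(s\,\EE(D_{ii}-d)^2+\sum_jp_{ij}\big)\lesssim1/d$. The spectral theorem gives $|(H-h_0I)\mathbf e_i|\le Kx_i$. Hence
\[
C_{ii}^{1/2}=(\EE|\Sigma^{1/2}H\mathbf e_i|^2)^{1/2}\ge|h_0|\Sigma_{ii}^{1/2}-O(d^{-1/2})\gtrsim1 .
\]
It also follows that $\EE\|H-h_0I\|_F^2\lesssim n/d$, and therefore
\begin{equation}\label{E:xuz}
\sum_i\EE(x_i^2+u_i^2+z_i^2)\lesssim n/d .
\end{equation}

Let $e=\{i,j\}$, and let $S'$ be the shift of $A^e$. Duhamel's formula gives
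\[
\partial_eH=\frac{\ii}{d}\int\mu(\mathrm dt)\int_0^t\exp(\ii\tau S')\,E_e\exp(\ii(t-\tau)S)\,\mathrm d\tau ,
\]
so $\|\partial_eH\|_*\lesssim1/d$. Replacing $S$ and $S'$ by $sI$ turns the right side into $h'(s)E_e/d$. For any matrix $X$, we have $\|XE_e\|_*\le2(|X\mathbf e_i|+|X\mathbf e_j|)$. Also $|(\exp(\ii\tau S)-\exp(\ii\tau s)I)\mathbf e_i|\le|\tau|x_i$, and the same holds for $S'$ with $x_i+2/d$ in place of $x_i$. Thus
\[
\|\partial_eH-h'(s)E_e/d\|_*\lesssim(x_i+x_j+1/d)/d .
\]
Next,
\[
\partial_eC_A=(\partial_eH)\Sigma H+H\Sigma(\partial_eH)+\zeta_e(\partial_eH)\Sigma(\partial_eH),
\]
which has nuclear norm $O(1/d)$. Since $h'(s)H\Sigma-\gamma C=h'(s)(H-h_0I)\Sigma-\gamma(C-h_0^2\Sigma)$, we obtain
\[
\|\partial_eC_A-Y_e\|_*\lesssim d^{-1}\big(x_i+x_j+u_i+u_j+z_i+z_j+1/d\big).
\]
Square this bound and sum over $e$, using $\sum_jv_{ij}\le Kd$ and \eqref{E:xuz}.
\qed

\begin{Prop}\label{P:conc}
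For $n\le m\le n^4$, with probability $1-O(\exp(-n))$,
\[
\|\widehat C-C\|+\max_i\sum_j|\widehat B_{ij}-B_{ij}|\lesssim\sqrt{n/m},\qquad \cut{\widehat M-M}\lesssim n\sqrt{n/m}.
\]
\end{Prop}

\pf
The vector $y$ is a mixture of centered Gaussians with bounded covariances, so it has bounded sub-Gaussian norm. The bound on $\widehat C$ is then the standard one~\cite[Remark 5.40]{Ver}. The bound on $\widehat B$ follows from $\sum_j|\widehat B_{ij}-B_{ij}|\le|(\widehat C-C)\mathbf e_i|\,|(\widehat C+C)\mathbf e_i|$.

The matrix $M+2B$ is the covariance of $y\circ y$, and $\widehat M+2\widehat B$ is its sample version. By polarization, it suffices to estimate the variance of $T=\sum_ix_i(y_i^2-C_{ii})$ to within $O(n\sqrt{n/m})$, uniformly over $x\in\{-1,0,1\}^n$.

Given $A$, the variable $T$ is a Gaussian quadratic form whose matrix has bounded spectral norm. By Lemma~\ref{L:edge}, the edge-exposure martingale of $\EE[T\mid A]$ has increments $O(1/d)$ and total conditional variance $O(n/d)$. The Hanson--Wright~\cite{RV} and Freedman~\cite{Fre} inequalities therefore give
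\[
\Pr(|T|>t)\le4\exp\big(-c\min(t^2/n,t)\big).
\]
Choose a constant $K_1$ with $\Pr(|T|>K_1n)\le4\exp(-5n)$, and put $T'=T\,1\{|T|\le K_1n\}$. With the stated probability, $T=T'$ for all $x$ and all samples. The first two moments of $T$ and $T'$ differ by $O(\exp(-n))$.

The variable $T'$ has sub-Gaussian norm $O(\sqrt n)$. By the Hoeffding and Bernstein inequalities, the sample means of $T'$ and $T'^2$ are within $O(n/\sqrt m)$ and $O(n\sqrt{n/m})$ of their expectations, except with probability $4\exp(-5n)$. A union bound over the $3^n$ vectors $x$ completes the proof.
\qed

We next identify the limit. Let $\nu=U\mathbf 1$ and $U^+=U+s\diag\nu$. Assumption (a) gives $U_{ij}\lesssim1/(nd)$, so $\|U\|_F\lesssim1/d$ and $\cut{U^+}\lesssim n/d$.

\begin{Prop}\label{P:struct}
We have
\[
\cut{M-\Phi(U^+)}+\sum_i|M_{ii}-12s\nu_iC_{ii}^2|\lesssim n\,d^{-3/2}.
\]
\end{Prop}

\pf
For centered symmetric matrix functions $X,X'$ of $A$, define
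\[
\mathcal M(X,X')_{ij}=\EE[X_{ii}X'_{jj}+2X_{ij}X'_{ij}],\qquad \mathcal E(X)=\sum_ev_e\EE\|\partial_eX\|_*^2 .
\]
The Efron--Stein inequality bounds both $\EE\|X\|_F^2$ and $\EE(\sum_ix_iX_{ii})^2$, for $x\in[-1,1]^n$, by $\mathcal E(X)$. By Cauchy--Schwarz,
\[
\cut{\mathcal M(X,X')}\le3\sqrt{\mathcal E(X)\mathcal E(X')} .
\]
Applying the Gaussian moment formula given $A$ shows that $M=\mathcal M(X,X)$ for $X=C_A-C$. Let $\Lambda=\sum_e\xi_eY_e$. By Lemma~\ref{L:edge}, $\mathcal E(X)+\mathcal E(\Lambda)\lesssim n/d$ and $\mathcal E(X-\Lambda)\lesssim n/d^2$. Bilinearity now gives
\begin{equation}\label{E:lin}
\cut{M-\mathcal M(\Lambda,\Lambda)}\lesssim nd^{-3/2}.
\end{equation}

It remains to compute $\mathcal M(\Lambda,\Lambda)$. The entries of $\Lambda$ are
\[
\Lambda_{ij}=\frac\gamma d\sum_{l\ne i}\xi_{il}(sC_{ij}-C_{lj})+\frac\gamma d\sum_{l\ne j}\xi_{jl}(sC_{ij}-C_{li}).
\]
For $i\ne j$, the two sums share only the edge $\{i,j\}$. Hence
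\begin{align*}
\EE\Lambda_{ij}^2&=\sum_lU_{il}(sC_{ij}-C_{lj})^2+\sum_lU_{jl}(sC_{ij}-C_{li})^2+2U_{ij}(sC_{ij}-C_{jj})(sC_{ij}-C_{ii}),\\
\EE\Lambda_{ii}\Lambda_{jj}&=4U_{ij}(sC_{ii}-C_{ij})(sC_{jj}-C_{ij}).
\end{align*}
The first sum equals $s\nu_iB_{ij}-2sC_{ij}(UC)_{ij}+(UB)_{ij}$, and the second is symmetric to it. Collecting terms,
\[
\mathcal M(\Lambda,\Lambda)_{ij}=\Phi(U^+)_{ij}+O\big(|C_{ij}|\,(|(UC)_{ij}|+|(CU)_{ij}|+U_{ij})\big).
\]
On the diagonal, $\mathcal M(\Lambda,\Lambda)_{ii}=12\sum_lU_{il}(sC_{ii}-C_{li})^2$. Both this quantity and $\Phi(U^+)_{ii}$ equal $12s\nu_iC_{ii}^2+O(\sum_lU_{il}|C_{li}|)$.

All these error terms sum to $O(\|C\|_F\|U\|_F)=O(\sqrt n/d)$, which is $O(nd^{-3/2})$ because $d\le n$. Combine this with \eqref{E:lin}, recalling that the cut norm controls the diagonal.
\qed

The input covariance enters this equation only through $C$. Moreover, $B$ is positive semidefinite, so no choice of input allowed by (c) can make $\Phi$ singular. This gives our main guarantee.

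\begin{Thm}\label{T:up}
Assume (a)--(c), $d\ge d_0(K)$ and $nd^2\le m\le n^4$. Put
\[
\varepsilon=d^{-1/2}+d\sqrt{n/m}.
\]
There is $c=c(K)>0$ such that the following hold with probability $1-O(\exp(-n))$.
\begin{enumerate}
\item[(i)] For every $r\ge0$,
\[
\cut{X_r-U}\lesssim\frac nd\big((1-c)^r+2^r\varepsilon\big).
\]
If $\varepsilon<1$, the choice $r=\lceil\log_4(1/\varepsilon)\rceil$ gives an error $O(\varepsilon^{c'}n/d)$, with $c'=c'(K)>0$.
\item[(ii)] Let the model be an SBM whose blocks have at least $n/K$ nodes. Suppose that any two rows of the $k\times k$ matrix $[\Omega_{ab}(1-\Omega_{ab})]$ differ by at least $\theta d/n$ in some entry. Then Step 5 mislabels a fraction $O(\varepsilon/\theta^2)$ of the nodes, up to a permutation of the labels.
\end{enumerate}
\end{Thm}

\pf
Work on the event of Proposition~\ref{P:conc}. There $\omega\asymp1$ and $\min_i\widehat C_{ii}\gtrsim1$. The map $\widehat\Phi$ is self-adjoint. By the Schur product theorem $\widehat B\succeq0$, and $\widehat C_{ii}^2\le\omega$. Hence, for all $X$,
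\begin{equation}\label{E:coer}
\|X\|_F^2\lesssim\langle X,\widehat\Phi(X)\rangle\le12\omega\|X\|_F^2,\qquad \cut{\widehat\Phi(X)}\le12\omega\cut X .
\end{equation}
In the same way, $\cut{(\widehat\Phi-\Phi)(X)}\lesssim\sqrt{n/m}\,\cut X$. The two propositions give $s\sum_i|\widehat\nu_i-\nu_i|\lesssim\varepsilon n/d$. From
\[
\widehat N-\widehat\Phi(U)=(\widehat M-M)+(M-\Phi(U^+))+(\Phi-\widehat\Phi)(U^+)+s\,\widehat\Phi(\diag(\nu-\widehat\nu))
\]
we conclude that
\begin{equation}\label{E:res}
\cut{\widehat N-\widehat\Phi(U)}\lesssim\varepsilon n/d .
\end{equation}

(i) By \eqref{E:coer}, the map $\mathcal T=\mathrm{Id}-\widehat\Phi/(12\omega)$ has norm at most $1-c$ for the Frobenius norm, and at most $2$ for the cut norm. The iteration satisfies
\[
X_r-U=-\mathcal T^r(U)+\frac1{12\omega}\sum_{j<r}\mathcal T^j\big(\widehat N-\widehat\Phi(U)\big).
\]
The first term has cut norm at most $n(1-c)^r\|U\|_F$. The second is bounded by \eqref{E:res}.

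(ii) Let $\bar U_{ij}=(\gamma/d)^2\Omega_{g_ig_j}(1-\Omega_{g_ig_j})$ for all $i,j$. This differs from $U$ only on the diagonal, so $\cut{\bar U-U}\lesssim1/d$ and \eqref{E:res} holds for $\bar U$. Factoring through the block indicators gives $\|\bar U\|_{\max}\le\sqrt k\max_{ij}\bar U_{ij}$. Since $k\le K$ and $|\gamma|\le K^2$, the matrix $\bar U$ is feasible in Step 5.

Optimality of $\widehat X$, together with \eqref{E:coer} and Grothendieck's inequality, gives
\[
\|\widehat X-\bar U\|_F^2\lesssim\langle\widehat X-\bar U,\widehat N-\widehat\Phi(\bar U)\rangle\lesssim\frac1{nd}\cdot\frac{\varepsilon n}d=\frac\varepsilon{d^2}.
\]
The matrix $\bar U$ has $k$ distinct rows. So the matrix of assigned $k$-means centers is also within squared distance $O(\varepsilon/d^2)$ of $\bar U$.

Rows of $\bar U$ from different blocks have squared distance $\gtrsim\theta^2/(nd^2)$. Call a node good if its center is closer to its row of $\bar U$ than half the smallest such distance. All but $O(n\varepsilon/\theta^2)$ nodes are good. If this bound is at least $n/K$, the claim is trivial. Otherwise each block contains a good node, and good nodes of different blocks have different centers. As there are only $k$ centers, all good nodes are labeled correctly.
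\qed

The scale $n/d$ in (i) is that of $\cut U$ itself whenever $\sum_ev_e\gtrsim nd$. If also $d=o(n)$, then $V=(1+o(1))P$ entrywise, and the algorithm recovers $P$ up to a scalar. The condition $m\le n^4$ loses nothing, because further samples can be discarded without changing the order of $\varepsilon$.

\section{Fundamental Limits}\label{S:lim}

Throughout this section, $s=1$.

\medskip
\noindent\textbf{Identifiability.}
The following statement needs no assumption on the size of the network or on its degrees.

\begin{Prop}\label{P:id}
Consider all triples $(P,h,\Sigma)$ with every $p_e<1$, with $\Sigma\succ0$, and with $0<h(x)<h(0)$ for $x>0$. Two such triples that give the same law of $y$ have the same $P$.
\end{Prop}

\pf
Rescaling $\Sigma$, we may assume $h(0)=1$. A finite Gaussian mixture determines its mixing measure~\cite{YS}, so the law of $C_A$ is known. The empty graph has positive probability and gives $C_A=\Sigma$. Every other graph has $\det C_A<\det\Sigma$. Thus $\Sigma$ is the atom of largest determinant.

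Since $H\succ0$, we have $H=\Sigma^{-1/2}(\Sigma^{1/2}C_A\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$, so the law of $H$ is known. The range of $I-H$ is that of $L$. It is $\{0\}$ exactly for the empty graph, and it is the line through $b_e$ exactly when $e$ is the only edge. The ratio of the probabilities of these two events is $p_e/(1-p_e)$.
\qed

\noindent\textbf{Failure of the covariance.}
From now on, $n$ is even and we take
\begin{equation}\label{E:ppm}
p_{ij}=\frac dn(1+\theta\sigma_i\sigma_j),\qquad \sigma\in\{\pm1\}^n,\quad \sigma\perp\mathbf 1,\qquad h(x)=1-\alpha x,\quad\alpha=\tfrac1{100}.
\end{equation}
Write $\beta=\alpha/d$. Then $H=I-\beta L=\bar H-\beta\sum_e\xi_eE_e$, where
\[
\bar H=(1-\alpha)I+\frac\alpha n(\mathbf 1\mathbf 1^\top+\theta\sigma\sigma^\top),\qquad
C=\bar H\Sigma\bar H+\beta^2\sum_ev_e(b_e^\top\Sigma b_e)E_e .
\]
The last sum has spectral norm $O(\|\Sigma\|/d)$. Fix $\theta$ and let $d\ge\log n$. If $\Sigma=I$, the two leading eigenvectors of $C$ nearly span $\{\mathbf 1,\sigma\}$, with a constant gap. By Proposition~\ref{P:conc}, spectral clustering then succeeds once $m\gg n$.

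Now let $\tau$ be any other balanced labeling, and take $\Sigma=\bar H^{-1}(I+(\mathbf 1\mathbf 1^\top+\tau\tau^\top)/n)\bar H^{-1}$. The same argument shows that spectral clustering returns $\tau$. Algorithm~\ref{A:main} still returns $\sigma$ on almost all nodes once $m\gg nd^2$.

\medskip
\noindent\textbf{Sample complexity.}
The extra factor $d^2$ is unavoidable. Let $\mathbb P_\sigma$ be the law of $y$ under \eqref{E:ppm} with $\Sigma=\bar H^{-2}$. This input covariance has eigenvalues in $[1,2]$, and it cancels the network's contribution to $C$ to first order. The constants below are absolute, and $n$ is sufficiently large.

\begin{Thm}\label{T:low}
Let $\log n\le d\le\sqrt n$ and $1/n\le\theta\le1$. Let $\sigma=(\tau,-\tau)$ with $\tau$ uniform on $\{\pm1\}^{n/2}$. Every estimator $\widehat\sigma\in\{\pm1\}^n$ based on $m$ samples from $\mathbb P_\sigma$ satisfies
\[
\EE\Big(\frac{\langle\widehat\sigma,\sigma\rangle}{n}\Big)^2\le\frac2n+\sqrt{1-\exp\Big(-\frac{K_0\theta^2m}{nd^2}\Big)}
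\]
for an absolute constant $K_0$.
\end{Thm}

The main step is a bound on the information that one signal carries about one pair of labels.

\begin{Lem}\label{L:hel}
In this range of parameters, let $\sigma'$ be obtained from $\sigma$ by exchanging two opposite labels. Then
\[
\int\big(\sqrt{\mathrm d\mathbb P_\sigma}-\sqrt{\mathrm d\mathbb P_{\sigma'}}\big)^2\lesssim\frac{\theta^2}{nd^2}.
\]
\end{Lem}

\pf
\emph{Step 1: interpolation.} Let $u,u'$ be the two nodes. For $t\in[-1,1]$, replace $\sigma$ in \eqref{E:ppm} by the vector $x$ with $x_u=t$, $x_{u'}=-t$ and $x_j=\sigma_j$ otherwise. The formula for $\bar H$ remains valid with $x$ in place of $\sigma$, and we keep $\Sigma=\bar H^{-2}$. Dots denote derivatives in $t$.

Only pairs that meet $\{u,u'\}$ have $\dot p_e\ne0$, and $|\dot p_e|\le2\theta d/n$. Since the other labels sum to zero,
\begin{equation}\label{E:bal}
\Big|\sum_{e\ni i}\dot p_e\Big|\le2\theta d/n\qquad\text{for }i\in\{u,u'\}.
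\end{equation}
Put $J=-\dot{\bar H}=\beta\sum_e\dot p_eE_e$ and $Q=\bar H^{-1}J$. The formula for $\bar H$ gives $\|Q\|_F\lesssim\theta/\sqrt n$. It also gives $\kappa_e:=b_e^\top\Sigma b_e=\kappa+O(1/n)$, where $\kappa=2(1-\alpha)^{-2}$.

We will show that, for every measurable $\varphi$ with $|\varphi|\le1$,
\begin{equation}\label{E:fisher}
\Big|\frac{\mathrm d}{\mathrm dt}\EE_t\varphi(y)\Big|\le\delta\,(\EE_t\varphi^2)^{1/2}+\eta,\qquad \delta\asymp\frac{\theta}{d\sqrt n},\quad \eta\asymp n^{-30}.
\end{equation}
Define $F(X)=\EE\varphi(Xw)$. The derivative in \eqref{E:fisher} is the expectation over $A$ of $\sum_e\dot p_e\partial_eF(H)+\dot F(H)$. Differentiating the density of $w$ shows that $|\dot F(H)|\lesssim1$ for every $H$.

Let $\chi$ indicate that all degrees are at most $20d$. By a Chernoff bound, the maximum degree reaches $19d$ with probability at most $n^{-35}$. So the event $\chi=0$ contributes at most $\eta$. If all degrees are at most $20d+1$, then $\|H^{-1}\|\le2$ and $F$ is smooth near $H$.

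Write $w=\bar H^{-1}g$ with $g$ standard Gaussian. Then $\dot w=Qw$, so $\dot F(H)=DF(H)[HQ]$, where $DF$ is the differential of $F$. Since $HQ=J-\beta\sum_f\xi_fE_fQ$, on $\chi=1$ the integrand equals
\begin{equation}\label{E:split}
\sum_e\dot p_e\big(\partial_eF(H)+\beta DF(H)[E_e]\big)\;-\;\beta\sum_f\xi_f\Theta_f,\qquad \Theta_f=DF(H)[E_fQ].
\end{equation}
We set $\Theta_f=0$ on graphs with a degree above $20d+1$.

\emph{Step 2: Hermite expansion.} Fix a graph with degrees at most $20d+1$. Let $W=\bar HH^{-1}$, so that $Wy=g$, and let $\rho^2=\EE[\varphi(y)^2\mid A]$. Define the linear maps
\[
\mathcal A(X)=WX\bar H^{-1}+(WX\bar H^{-1})^\top,\qquad \mathcal B(X)=WXW^\top .
\]
Both are bounded for the Frobenius norm. The covariance of $W(H+X)w$ is $I+Z(X)$, where $Z(X)=\mathcal A(X)+\mathcal B(X\Sigma X^\top)$. If $\|Z(X)\|_F<1$, the Hermite expansion of a Gaussian density ratio~\cite{Janson} gives
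\begin{equation}\label{E:herm}
F(H+X)=F(H)+\sum_{r\ge1}\langle T_r,Z(X)^{\otimes r}\rangle,\qquad T_r=\frac{\EE[\varphi(W^{-1}g)\mathrm{He}_{2r}(g)]}{2^rr!}.
\end{equation}
Here $\mathrm{He}_{2r}$ is the symmetric Hermite tensor of order $2r$, and tensors carry the Euclidean norm. Bessel's inequality gives $\|T_r\|\le\rho\sqrt{(2r)!}/(2^rr!)\le\rho$. In particular $DF(H)[X]=\langle T_1,\mathcal A(X)\rangle$, so $|\Theta_f|\lesssim1$.

Toggling $e$ corresponds to $X=-\zeta_e\beta E_e$. For this choice, $Z(X)$ equals
\[
Z_e=-\zeta_e\beta\mathcal A(E_e)+\beta^2\kappa_e\mathcal B(E_e),\qquad\|Z_e\|_F\lesssim\beta .
\]

\emph{Step 3: the first sum in \eqref{E:split}.} By \eqref{E:herm}, the terms of order $\beta$ cancel. The sum equals
\[
\sum_e\dot p_e\zeta_e\Big(\beta^2\kappa_e\langle T_1,\mathcal B(E_e)\rangle+\sum_{r\ge2}\langle T_r,Z_e^{\otimes r}\rangle\Big).
\]
Replacing each $\kappa_e$ by $\kappa$ changes this by $O(\rho\beta^2\theta d/n)$. After that replacement, $Z_e$ is the image of $E_e$ under one of two linear maps of norm $O(\beta)$, according to the sign $\zeta_e$. Group the pairs by this sign. For some constant $K_2$, the sum is then at most
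\[
\rho\sum_{\pm}\sum_{r\ge1}(K_2\beta)^{\max(r,2)}\Big\|\sum_ec_e^\pm E_e^{\otimes r}\Big\|,\qquad c_e^\pm=\dot p_e1\{\zeta_e=\pm1\}.
\]
Since $\langle E_e^{\otimes r},E_f^{\otimes r}\rangle=(b_e^\top b_f)^{2r}$, we have the identity
\[
\Big\|\sum_ec_eE_e^{\otimes r}\Big\|^2=\sum_i\Big(\sum_{e\ni i}c_e\Big)^2+(4^r-2)\sum_ec_e^2 .
\]
For $c=c^\pm$, the last sum is $O(\theta^2d^2/n)$, and so is the contribution of the nodes $i\notin\{u,u'\}$. For $i\in\{u,u'\}$, use \eqref{E:bal} and the fact that at most $20d$ edges at $i$ are present. This gives $|\sum_{e\ni i}c_e^\pm|\lesssim\theta d^2/n\le\theta d/\sqrt n$, because $d\le\sqrt n$. Summing over $r$, the first sum in \eqref{E:split} is $O(\rho\beta^2\theta d/\sqrt n)=O(\rho\delta)$.

\emph{Step 4: the second sum in \eqref{E:split}.} Here we average over the edges:
\[
\EE[\chi\xi_f\Theta_f]=v_f\EE[\chi\,\partial_f\Theta_f]+v_f\EE[(\partial_f\chi)\,\Theta_f(A^f)].
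\]
The last term requires a degree of at least $19d$, so its total contribution is $O(\eta)$. Let $z_f=Q^\top b_f$, so that $E_fQ=b_fz_f^\top$. Differentiate \eqref{E:herm} at $X=-\zeta_f\beta E_f$ in the direction $E_fQ$. On $\chi=1$ this gives
\[
\Theta_f(A^f)=\sum_{r\ge1}r\langle T_r,Z_f^{\otimes(r-1)}\otimes Z_f'\rangle,\qquad
Z_f'=\mathcal A(b_fz_f^\top)-2\zeta_f\beta(z_f^\top\Sigma b_f)\mathcal B(E_f).
\]
Subtracting $\Theta_f(A)=\langle T_1,\mathcal A(b_fz_f^\top)\rangle$ removes the only term without a factor $\beta$.

Now expand the tensor products. The $r$th term of $\sum_fv_f\partial_f\Theta_f$ becomes a sum of at most $2^r$ expressions of the form
\[
r\Big\langle T_r,\ \mathcal L\Big(\sum_fv_fc_f\,b_f^{\otimes(2r-1)}\otimes z_f'\Big)\Big\rangle .
\]
Here $\mathcal L$ is a tensor product of $r$ maps from $\{\mathcal A,\mathcal B\}$ and does not depend on $f$. The scalars satisfy $|c_f|\le(K_2\beta)^{\max(r-1,1)}$, and $z_f'$ is either $z_f$ or $(z_f^\top\Sigma b_f)b_f$. In both cases $|z_f'|\lesssim|z_f|$.

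The quantity $|b_f^\top b_{f'}|^{2r-1}$ is at most $4^r$ times the number of nodes common to $f$ and $f'$. Hence, for any scalars $|a_f|\le1$,
\[
\Big\|\sum_fv_fa_f\,b_f^{\otimes(2r-1)}\otimes z_f'\Big\|^2\lesssim4^r\sum_i\Big(\sum_{f\ni i}v_f|z_f|\Big)^2\lesssim4^rd\sum_fv_f|z_f|^2\lesssim4^rd^2\|Q\|_F^2 .
\]
The last step uses $v_f\le2d/n$ and $\sum_fb_fb_f^\top\preceq nI$. Summing over $r$ yields
\[
\Big|\beta\sum_fv_f\partial_f\Theta_f\Big|\lesssim\rho\beta^2d\|Q\|_F\lesssim\rho\delta .
\]
As $\EE[\chi\rho]\le(\EE_t\varphi^2)^{1/2}$, this proves \eqref{E:fisher}.

\emph{Step 5: conclusion.} Let $\pi_\pm$ be the densities at $t=\pm1$ with respect to a common measure. Take $\varphi=(\pi_+-\pi_-)/(\pi_++\pi_-)$, and set
\[
\Delta=\EE_1\varphi-\EE_{-1}\varphi=\EE_1\varphi^2+\EE_{-1}\varphi^2,\qquad q=\max_t\EE_t\varphi^2 .
\]
Applying \eqref{E:fisher} to $\varphi^2$ gives $q\le\Delta+2\delta\sqrt q+2\eta$, so $q\le2\Delta+4\delta^2+4\eta$. Applying it to $\varphi$ gives $\Delta\le2\delta\sqrt q+2\eta\le q/4+4\delta^2+2\eta$. Therefore $\Delta\lesssim\delta^2+\eta\lesssim\delta^2$. Finally, $\int(\sqrt{\pi_+}-\sqrt{\pi_-})^2\le\Delta$.
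\qed

\noindent\textbf{Proof of Theorem~\ref{T:low}.}
Flipping one coordinate of $\tau$ exchanges two opposite labels. By Lemma~\ref{L:hel}, the two resulting laws of the $m$ samples have Hellinger affinity $a\ge\exp(-K_0\theta^2m/(2nd^2))$. Their total variation distance is at most $\sqrt{1-a^2}$.

Suppose that $\sigma_i$ and $\sigma_j$ come from different coordinates of $\tau$. Conditioning on all coordinates except the one that determines $\sigma_i$ gives $\EE[\sigma_i\sigma_j\widehat\sigma_i\widehat\sigma_j]\le\sqrt{1-a^2}$. Only $2n$ ordered pairs $(i,j)$ come from the same coordinate. Averaging over all pairs proves the claim.
\qed

The upper and lower bounds now match.

\begin{Cor}
Consider the two-block model in \eqref{E:ppm} with fixed $\theta\in(0,1]$, with $\log n\le d\le\sqrt n$ and $n\to\infty$. Let $K$ be a sufficiently large constant. Some estimator mislabels a vanishing expected fraction of the nodes, uniformly over balanced partitions, filters satisfying (b) and inputs satisfying (c), if and only if
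\[
\frac{m}{nd^2}\to\infty .
\]
In that case Algorithm~\ref{A:main}, run on at most $n^4$ of the samples, does so in polynomial time.
\end{Cor}

\pf
The two edge variances differ by $2\theta(d/n)(1-2d/n)$, so sufficiency follows from Theorem~\ref{T:up}(ii). If $m=O(nd^2)$ along a subsequence, Theorem~\ref{T:low} keeps the expected squared overlap bounded away from one. Replacing the filter in \eqref{E:ppm} by a smooth cutoff that satisfies (b) changes the law of the samples by $o(1)$.
\qed

\section{Discussion}\label{S:disc}

Variation of the edges is usually treated as noise to be averaged out. When the Gaussian input has unknown covariance, it is what makes the network identifiable. The fourth cumulants see $p_e(1-p_e)$, so they detect the ties that come and go. For the planted partition model in the stated range, the resulting sample size is $nd^2$, whereas about $n$ signals suffice with white input.

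Several questions remain open. Theorem~\ref{T:up} gives a vanishing error fraction rather than exact recovery, and its error vanishes only as $d$ grows. Proposition~\ref{P:id} shows that bounded degrees and unequal Laplacian degrees are no obstacle to identifiability, but it provides no rate. The lower bound is a worst-case statement, proved for one first-order filter and for $\log n\le d\le\sqrt n$. Finally, assumption (c) excludes common factors of unbounded strength, and non-Gaussian inputs have fourth cumulants of their own that would need to be separated from those of the network.

\end{document}
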